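# Conformal Selection With Optimal Power: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Liu, Li and Huang (2025) select units by thresholding an estimated likelihood ratio. Their main result asserts that this procedure asymptotically controls the false discovery rate (FDR) and, after an adjustment of the level, has optimal power. This paper proves both properties from two short lemmas, with no additional regularity conditions. The first lemma observes that the procedure stops at the last crossing of a step function with vanishing jumps. The second is a Neyman–Pearson inequality for the exact FDR of a finite test sample. An explicit example shows that the printed statements need two corrections. The limiting FDR cannot exceed the proportion of nulls, and optimality does not hold among literally all rules. It does hold among rules that judge each unit by its own covariates and control the FDR given the calibration data, and neither restriction can be dropped.

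## 1 Introduction

Many screening tasks, such as choosing compounds for laboratory testing, call for a short list of units whose unobserved outcomes exceed a threshold. Conformal selection uses labeled calibration data to limit the expected fraction of mistakes on that list. Jin and Candès (2023) achieved this by applying the Benjamini–Hochberg procedure to conformal p-values. Qin et al. (2025) instead rank the units by a likelihood ratio and take the largest cutoff whose calibration error is acceptable. Their Theorems 1 and 2, on FDR control and optimal power, are the subject of this paper.

The optimality of likelihood-ratio rankings has a long history. Sun and Cai (2007) established it for the marginal FDR. Heller and Rosset (2021) and Nie and Wu (2023) showed that, for the FDR itself, a fixed cutoff can be beaten by rules that couple the decisions. In conformal selection, Jin and Candès (2023, Section 2.5) derive the limiting FDR and power from the limit of the cutoff, under a condition on how the error curve meets the target level. Bai and Jin (2026) give Neyman–Pearson rules for general risks. Liao et al. (2026, Theorem 5 and Corollary 6) bracket the cutoff of a top-$k$ procedure between two crossing points, and obtain oracle power when these coincide and are positive. The proofs of Qin et al. are in a supplement available on request. We have not seen it, so our comparison of arguments is with these related analyses.

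Our argument differs from them in three respects.

1. **No analysis of the cutoff.** We evaluate the FDR at the last crossing without finding where that crossing is. No crossing condition is needed, and one lemma covers both the unadjusted and the adjusted procedure.

2. **No ratios.** The exact FDR is a polynomial in two probabilities, so small selection probabilities need no separate treatment. The only uniform limit theorem used is the classical Glivenko–Cantelli theorem on the line.

3. **A direct power comparison.** For any fixed test size, one Neyman–Pearson inequality handles all competitors, including those that use a different region for each unit.

Section 2 reviews the procedure and the claims made for it. Section 3 states the theorems, Section 4 shows why the corrections are necessary, and Section 5 concludes. The proofs are given in full in the Supplementary Material at the end.

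## 2 Selection by Thresholding the Likelihood Ratio

Let $(X_i,Y_i)$, $1\le i\le n+m$, be i.i.d. copies of $(X,Y)$. The first $n$ pairs are the calibration data. For the other $m$, only the covariates are observed, and unit $j$ is null if $Y_{n+j}\le c$. Throughout, $m$ and the target $a\in(0,1)$ are fixed and $n\to\infty$. Write $\pi=\Pr(Y\le c)$ and
$$
G(u)=1-(1-u)^m=u\,h(u),\qquad h(u)=\sum_{r=0}^{m-1}(1-u)^r .
$$

Let $\mathcal D_n$ consist of the training data, the calibration data and any auxiliary randomization. It is independent of the test sample. For a selection set $\mathcal S\subset\{1,\dots,m\}$, define
$$
\mathrm{FDR}_n(\mathcal S)=\mathbb E\left[\frac{\sum_{j\in\mathcal S}I(Y_{n+j}\le c)}{1\vee|\mathcal S|}\,\Big|\,\mathcal D_n\right],\qquad
\mathrm{Power}_n(\mathcal S)=\mathbb E\left[\frac{\sum_{j\in\mathcal S}I(Y_{n+j}>c)}{1\vee\sum_{j=1}^m I(Y_{n+j}>c)}\,\Big|\,\mathcal D_n\right].
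$$
Their expectations are $\mathrm{FDR}(\mathcal S)$ and $\mathrm{Power}(\mathcal S)$.

Given a working conditional distribution function $F(y\mid x;\theta)$ and an estimate $\hat\theta_n$ based on $\mathcal D_n$, put
$$
R(x;\theta)=\frac{F(c\mid x;\theta)}{1-F(c\mid x;\theta)},\qquad
\eta_i=R(X_i;\hat\theta_n),\qquad
\zeta_n(\eta)=\frac{\sum_{i=1}^n I(\eta_i\le\eta,\,Y_i\le c)}{1\vee\sum_{i=1}^n I(\eta_i\le\eta)} .
$$
Algorithm 1 of Qin et al. maximizes the empirical power subject to $\zeta_n\le a$. As they note, this amounts to the following rule.

**Algorithm 1 (level $a$).** Let $\eta_n^{\rm opt}$ be the largest $\eta_i$ with $\zeta_n(\eta_i)\le a$, or $-1$ if there is none. Select $\mathcal S=\{j:R(X_{n+j};\hat\theta_n)\le\eta_n^{\rm opt}\}$.

Their Theorem 1 states that $\limsup\mathrm{FDR}(\mathcal S)\le a$. It adds that if $\eta_n^{\rm opt}$ converges, the FDR tends to $aG(b)$, where $b$ is the limiting selection probability. Their Theorem 2 runs the algorithm at level $\tilde a(\eta_n^{\rm opt})$, where
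$$
\tilde a(\eta)=a\Big/G\Big(n^{-1}\sum_{i=1}^n I(\eta_i\le\eta)\Big),\qquad a/0=\infty .
$$
It states that, under a correct model, the result is asymptotically most powerful among all rules whose asymptotic FDR is at most $a$.

## 3 FDR Control and Optimal Power

### 3.1 Exact FDR and Power of a Separable Rule

Call a rule *separable* if it has the form $\mathcal T=\{j:X_{n+j}\in T_j\}$, with regions $T_1,\dots,T_m$ determined by $\mathcal D_n$. This is the form that Qin et al. prescribe for competing rules just before their Theorem 5. For a set $A$, write
$$
P(A)=\Pr(X\in A),\qquad \nu(A)=\Pr(X\in A,\ Y\le c),
$$
and let $P_n$ and $\nu_n$ be the calibration frequencies of the same events.

Condition on $\mathcal D_n$. Let $b_j=P(T_j)$, let $K_j$ be the number of selected units other than $j$, and put $w_j=\mathbb E\{1/(1+K_j)\}$. The count $K_j$ is independent of unit $j$, and $|\mathcal T|=1+K_j$ whenever $j$ is selected. Hence
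$$
\mathrm{FDR}_n(\mathcal T)=\sum_j w_j\,\nu(T_j),\qquad
\sum_j w_jb_j=\Pr(\mathcal T\ne\varnothing\mid\mathcal D_n)=1-\prod_j(1-b_j). \tag{1}
$$
The same reasoning, applied to the number of non-null units, gives
$$
\mathrm{Power}_n(\mathcal T)=\frac{\kappa}{m}\sum_j\{b_j-\nu(T_j)\},\qquad \kappa=h(1-\pi). \tag{2}
$$
When all the regions equal $A$, these formulas reduce to
$$
\mathrm{FDR}_n=\nu(A)\,h(P(A)),\qquad \mathrm{Power}_n=\kappa\{P(A)-\nu(A)\}. \tag{3}
$$
Leaving one unit out is a standard device, and the FDR formula in (3) is known; see Storey (2003) and Genovese and Wasserman (2004).

### 3.2 The Adjusted Level

In the definition of the adjusted level, $\eta_n^{\rm opt}$ can be read in two ways. We treat both.

The *two-pass procedure* runs Algorithm 1 at level $a$ to obtain $\eta_n^{\rm opt}$, and then runs it again at level $\tilde a(\eta_n^{\rm opt})$.

The *self-consistent procedure* uses the cutoff $\tilde\eta$, defined as the largest $\eta_i$ with $\zeta_n(\eta_i)\le\tilde a(\eta_i)$, or $-1$ if there is none. This covers the reading in which the level and the cutoff determine each other. Indeed, suppose that Algorithm 1 at level $\tilde a(\eta)$ returns $\eta$. Then $\zeta_n(\eta)\le\tilde a(\eta)$, while every $\eta_i>\eta$ has $\zeta_n(\eta_i)>\tilde a(\eta)\ge\tilde a(\eta_i)$. Thus $\eta=\tilde\eta$.

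The two-pass procedure selects every unit that the self-consistent one selects. To see this, note that $\tilde a(\cdot)\ge a$ implies $\eta_n^{\rm opt}\le\tilde\eta$. Therefore $\zeta_n(\tilde\eta)\le\tilde a(\tilde\eta)\le\tilde a(\eta_n^{\rm opt})$, so $\tilde\eta$ is feasible in the second pass.

### 3.3 Asymptotic Optimality

We work under Condition 1 of Qin et al.

**Condition 1.** (i) For each $x$, the map $\theta\mapsto F(c\mid x;\theta)$ is continuous on a compact metric space $\Theta$. (ii) $\hat\theta_n\to\theta^*\in\Theta$ in probability. (iii) For each $\theta$, the variable $F(c\mid X;\theta)$ has no atoms.

**Theorem 1.** *Under Condition 1, the output $\mathcal S$ of Algorithm 1 satisfies $\limsup_n\mathrm{FDR}(\mathcal S)\le a$. If also $\eta_n^{\rm opt}\to\eta^{\rm opt}$ in probability for a constant $\eta^{\rm opt}$, then*
$$
\lim_n\mathrm{FDR}(\mathcal S)=(a\wedge\pi)\{1-(1-b)^m\},\qquad b=\Pr\{R(X;\theta^*)\le\eta^{\rm opt}\}.
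$$

The working model may be misspecified here. The inequality is exactly the one stated by Qin et al., and the limit agrees with theirs when $\pi\ge a$.

**Theorem 2.** *Assume Condition 1 and that the model is correct, that is, $F(c\mid X;\theta^*)=\Pr(Y\le c\mid X)$. Let $\mathcal S$ be the output of either adjusted procedure. Let $\mathcal T$ be any sequence of separable rules such that either*

*(a) $\mathrm{FDR}_n(\mathcal T)\le a+o_p(1)$, or*

*(b) $\limsup_n\mathrm{FDR}(\mathcal T)\le a$ and $\mathbb E(|\mathcal T|\mid\mathcal D_n)$ converges in probability to a constant.*

*Then*
$$
\liminf_n\{\mathrm{Power}(\mathcal S)-\mathrm{Power}(\mathcal T)\}\ge0 .
$$
*Moreover, the self-consistent procedure satisfies $\mathrm{FDR}_n(\mathcal S)\to a\wedge\pi$ in probability. It therefore belongs to the class and is asymptotically most powerful in it.*

For nonrandom regions, (a) is simply asymptotic FDR control. For data-dependent regions, (a) and (b) each prevent a rule from using the calibration data as a coin to switch between FDR levels above and below $a$.

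## 4 An Example Showing the Corrections Are Necessary

Let $X$ and $V$ be independent and uniform on $[0,1]$, let $Y=V-(1+X)/3$, and take $c=0$. Use the true model, with $\Theta$ a single point. Condition 1 holds, $\Pr(Y\le c\mid X)=(1+X)/3$, and $\pi=1/2$. The candidate regions are the intervals $[0,u]$, and
$$
\nu([0,u])=u\,(1/3+u/6).
$$
For $a'\in(1/3,1/2)$, the function $\nu([0,u])-a'u$ is negative on $(0,6a'-2)$ and positive beyond. By the Glivenko–Cantelli theorem, Algorithm 1 run at levels tending to $a'$ therefore selects an interval whose endpoint tends to $6a'-2$.

*The factor $a\wedge\pi$.* Take $a=3/4$. With probability tending to one, the largest $\eta_i$ is feasible. Thus $\eta_n^{\rm opt}\to2$ and $b=1$. The FDR tends to $1/2$, whereas the printed formula gives $3/4$.

*The two readings of the level.* Take $m=5$ and $a=5/12$. The endpoint in the first pass tends to $1/2$, so the adjusted level tends to $a/G(1/2)=40/93$. The endpoint in the second pass then tends to $18/31$. By (3), the two-pass FDR tends to $(40/93)\,G(18/31)>a$. This is why Theorem 2 asserts FDR control only for the self-consistent procedure.

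*The class of competitors.* Keep $m=5$ and $a=5/12$, so that $\kappa=31/16$. By (3), the limiting power of either adjusted procedure is at most $\kappa\cdot\frac23\cdot\frac{18}{31}=\frac34$. Following Nie and Wu (2023), consider a rule that selects all units on an event $E$ and none otherwise. Suppose $E$ has probability $5/6$ and is independent of the null indicators of the test units. Then
$$
\mathrm{FDR}=\tfrac56\cdot\tfrac12=a,\qquad \mathrm{Power}=\tfrac56\cdot\tfrac{31}{32}>0.8 .
$$
One such event is $E=\{|X_1-\frac12|\le\frac5{12}\}$, which gives a separable rule that violates (a) and (b). By symmetry, another is $E=\{|X_{n+1}-\frac12|\le\frac5{12}\}$, which gives a nonseparable rule that satisfies (a) and (b). Hence optimality among all rules is false, and neither restriction in Theorem 2 can be removed.

## 5 Concluding Remarks

The proof separates a calibration step, which holds for any working model, from a power comparison, which holds for every finite test size. The calibration step uses only the consistency of $\hat\theta_n$, so the estimate may depend on the calibration data.

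The remaining separable rules, those for which only $\limsup\mathrm{FDR}\le a$ is known, are covered by Proposition 1 below. It gives a necessary and sufficient condition for the self-consistent procedure to be optimal among them too. We do not address the extensions of Qin et al. to optimized parameters, varying thresholds, quantile regression or covariate shift.

## Supplementary Material

Write $s(x)=F(c\mid x;\theta^*)$ and $\hat s(x)=F(c\mid x;\hat\theta_n)$, and define the level sets
$$
A_t=\{s\le t\},\qquad \hat A_t=\{\hat s\le t\},\qquad t\in\mathbb R .
$$
Thresholding $R(\cdot\,;\hat\theta_n)$ is the same as thresholding $\hat s$. We call the values $\hat s(X_i)$, $i\le n$, the *scores*.

The sets $A_t$ are nested, and by Condition 1(iii), $P(A_t)$ rises continuously from $0$ to $1$. So $\nu(A_t)=L(P(A_t))$ for a function $L$ on $[0,1]$. Both $L(u)$ and $u-L(u)$ are nondecreasing, and hence continuous. By (3), the level set of mass $u$ has FDR and power
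$$
f(u)=L(u)h(u),\qquad p(u)=\kappa\{u-L(u)\}.
$$
These functions are continuous, $p$ is nondecreasing, $f(0)=0$ and $f(1)=\pi$.

### S.1 The Last Crossing

Let $k$ be either $G$ or the constant $1$. Let $\hat t$ be the largest score $t$ at which
$$
e_n(t):=\nu_n(\hat A_t)\,h(P_n(\hat A_t))-a\,k(P_n(\hat A_t))\le0,
$$
or $-1$ if there is none. Put $\mathcal S=\{j:X_{n+j}\in\hat A_{\hat t}\}$. At each score, $\nu_n\,h(P_n)=\zeta_n\,G(P_n)$ and $P_n>0$. Thus $k=G$ gives Algorithm 1, and $k\equiv1$ gives the self-consistent procedure.

**Lemma 1.** *Under Condition 1, with $u_n=P(A_{\hat t})$,*
$$
\mathrm{FDR}_n(\mathcal S)=f(u_n)+o_p(1),\qquad
\mathrm{Power}_n(\mathcal S)=p(u_n)+o_p(1),\qquad
f(u_n)=(a\wedge\pi)\,k(u_n)+o_p(1).
$$

*Proof.* We begin with the usual bracketing argument. Fix $\varepsilon>0$. Let $D$ be the set of $x$ such that $|F(c\mid x;\theta)-s(x)|>\varepsilon$ for some $\theta$ in the open $\delta$-ball about $\theta^*$. By Condition 1(i), $D$ is measurable and decreases to $\varnothing$ as $\delta\downarrow0$. Fix $\delta$ with $P(D)<\varepsilon$. With probability tending to one, $P_n(D)<\varepsilon$ and $\hat\theta_n$ lies in the ball, so that
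$$
A_{t-\varepsilon}\setminus D\ \subset\ \hat A_t\ \subset\ A_{t+\varepsilon}\cup D\qquad\text{for all }t .
$$
Apply $P$, $P_n$, $\nu$ and $\nu_n$ to these inclusions. Each gives $D$ mass below $\varepsilon$. By the Glivenko–Cantelli theorem, $P_n(A_t)$ and $\nu_n(A_t)$ converge uniformly to the uniformly continuous functions $P(A_t)$ and $\nu(A_t)$. Since $\varepsilon$ is arbitrary, we have, uniformly in $t$,
$$
P(\hat A_t),\ P_n(\hat A_t)=P(A_t)+o_p(1),\qquad
\nu(\hat A_t),\ \nu_n(\hat A_t)=\nu(A_t)+o_p(1). \tag{4}
$$
Together with (3), this proves the first two claims.

By (4), the step function $e_n$ is uniformly within $o_p(1)$ of a continuous function. Its largest jump is therefore $o_p(1)$. At the largest score, $P_n(\hat A_t)=1$ and $e_n=\hat\pi-a$, where $\hat\pi$ is the calibration proportion of nulls. There are two cases.

- If $\hat\pi\le a$, then $\hat t$ is the largest score, and there $\nu_n\,h(P_n)=\hat\pi=\hat\pi\,k(P_n)$.
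- If $\hat\pi>a$, then $e_n(\hat t)\le0$ and $e_n$ is positive at the next score. So $|e_n(\hat t)|$ is at most one jump.

In both cases, $\nu_n\,h(P_n)=(a\wedge\hat\pi)\,k(P_n)+o_p(1)$ on $\hat A_{\hat t}$. The third claim follows from (4) and $\hat\pi\to\pi$. ∎

**Proof of Theorem 1.** Lemma 1 with $k=G$ gives
$$
\mathrm{FDR}_n(\mathcal S)=(a\wedge\pi)\,G(u_n)+o_p(1).
$$
All terms are bounded and $G\le1$, so taking expectations proves the inequality. Also, $u_n$ is the value at $\eta_n^{\rm opt}$ of the continuous distribution function of $R(X;\theta^*)$. If $\eta_n^{\rm opt}\to\eta^{\rm opt}$, then $u_n\to b$ in probability, which proves the limit. ∎

### S.2 The Power Comparison

**Lemma 2.** *Under the assumptions of Theorem 2, $f$ is strictly increasing. Every separable rule, with $v=m^{-1}\sum_jP(T_j)$, satisfies*
$$
\mathrm{FDR}_n(\mathcal T)\ge f(v),\qquad \mathrm{Power}_n(\mathcal T)\le p(v).
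$$

*Proof.* Since the model is correct, $\nu(A)=\int_As\,dP$. For $u>0$, the ratio $L(u)/u$ is thus the average of $s$ over the level set of mass $u$. It is nondecreasing in $u$, and it is positive because $s(X)>0$ almost surely. Hence $f(u)=\{L(u)/u\}\,G(u)$ is strictly increasing.

The two inequalities are trivial if $v=0$. Otherwise choose $t$ with $P(A_t)=v$, and put $q=L(v)/v$, so that $0<q\le t$. As in the Neyman–Pearson lemma, $A_t$ minimizes $\int_A(s-t)\,dP$ over all sets $A$. Therefore
$$
\nu(T_j)\ \ge\ L(v)+t(b_j-v)\ =\ q\,b_j+(t-q)(b_j-v).
$$
Averaging over $j$ and using (2) gives the power bound. Weighting by $w_j$ and using (1) gives
$$
\mathrm{FDR}_n(\mathcal T)\ \ge\ q\Big\{1-\prod_j(1-b_j)\Big\}+(t-q)\sum_jw_j(b_j-v).
$$
By the arithmetic–geometric mean inequality, the first term is at least $qG(v)=f(v)$. For the second, note that $b_j\ge b_l$ makes $K_j$ stochastically no larger than $K_l$, so that $w_j\ge w_l$. Hence, as in Chebyshev's sum inequality,
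$$
\sum_jw_j(b_j-v)=\frac1m\sum_{j<l}(w_j-w_l)(b_j-b_l)\ge0 . \qquad ∎
$$

**Proof of Theorem 2.** By Lemma 2, $f$ has a continuous increasing inverse on $[0,\pi]$. Put $u^*=f^{-1}(a\wedge\pi)$. For the self-consistent procedure, Lemma 1 with $k\equiv1$ gives $f(u_n)\to a\wedge\pi$, and hence $u_n\to u^*$, in probability. So $\mathrm{FDR}_n(\mathcal S)\to a\wedge\pi$ and $\mathrm{Power}_n(\mathcal S)\to p(u^*)$ in probability. The two-pass procedure has at least this power, by Section 3.2.

For a competitor, let $v_n=\mathbb E(|\mathcal T|\mid\mathcal D_n)/m$. Lemma 2 gives $f(v_n)\le\mathrm{FDR}_n(\mathcal T)$. Under (a), it follows that $f(v_n)\le a+o_p(1)$. The same holds under (b), because $f(v_n)$ then converges to a constant and $\mathbb Ef(v_n)\le\mathrm{FDR}(\mathcal T)$. Since also $f(v_n)\le\pi$, we obtain $v_n\le u^*+o_p(1)$. Thus
$$
\mathrm{Power}_n(\mathcal T)\le p(v_n)\le p(u^*)+o_p(1).
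$$
Taking expectations completes the proof. ∎

### S.3 Separable Rules With Only Unconditional FDR Control

The following is a fixed-$m$ analogue of the convex-envelope theorem of Nie and Wu (2023). It is not used above.

**Proposition 1.** *Under the assumptions of Theorem 2, let $\varphi=p\circ f^{-1}$ on $[0,\pi]$, and let $\bar\varphi$ be its least concave majorant. The self-consistent procedure is asymptotically most powerful among all separable rules with $\limsup_n\mathrm{FDR}\le a$ if and only if $\varphi(a\wedge\pi)=\bar\varphi(a\wedge\pi)$.*

*Proof.* Like $\varphi$, the majorant $\bar\varphi$ is continuous and nondecreasing. By Lemma 2 and Jensen's inequality, every separable rule satisfies
$$
\mathrm{Power}(\mathcal T)\le\mathbb E\,\varphi(f(v_n))\le\bar\varphi(\mathbb Ef(v_n))\le\bar\varphi(\mathrm{FDR}(\mathcal T)\wedge\pi).
$$
So the limiting power in this class is at most $\bar\varphi(a\wedge\pi)$. Each point on the graph of $\bar\varphi$ is a convex combination of two points on the graph of $\varphi$, so randomizing between two level sets attains this bound. The power of the self-consistent procedure tends to $p(u^*)=\varphi(a\wedge\pi)$, and the result follows. ∎
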